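# Beyond Averaging: The Exact Cost of Pooling Mixed Groups in Attention with Correlated Distractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the scores in each group protects attention from correlated distractors, but erases relevant items that are greatly outnumbered in their own group. We ask whether every pooling rule faces this conflict, and how much a rule must remember about a group to escape it. We use Park's Gaussian model, with $e^{\alpha_1d}$ clusters of $e^{\alpha_2d}$ tokens and within-cluster correlation $\rho$, and let only a fraction $e^{-\theta d}$ of the relevant group carry the signal. Among monotone, shift-equivariant, replication-invariant rules, the best signal threshold for $0<\theta<\alpha_2$ is $\sqrt{2\rho\alpha_1}+\sqrt{2(1-\rho)\theta}$. One rule attains it for all $\theta$ and also matches averaging on singletons.

Our main result concerns rules computed from $h$ running averages of arbitrary features. For $h=o(d)$, their least worst-case excess signal is exactly
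$$\max\left\{\Delta,\ \frac{\sqrt{2(1-\rho)\alpha_2}}{2h(h+1)}\right\},$$
where $\Delta$ is the gap between the largest distractor score and the score found by greedy search. For fixed $h$, the optimum is attained by softmax heads with inverse temperatures in the ratio $1:4:\dots:h^2$. When $\rho<\alpha_1/(\alpha_1+\alpha_2)$ the gap is positive, and order $d$ averages are necessary and sufficient to get below it. Without replication invariance, a bounded number suffices.

The lower bounds follow from a distribution-free inequality: every rule of this kind built from $h$ averages is controlled by $h$ log-mean-exp statistics.

## 1. Introduction

Attention over grouped tokens must decide what a group's score is. Park [10] compared two answers. Count correction averages the exponentiated scores of a group and needs signal $\sqrt{2\alpha_1}$ to retrieve a singleton. Averaging the scores themselves needs only $\sqrt{2\rho\alpha_1}$. Park's experiments show the opposite ranking when the relevant group also contains irrelevant items, a case outside the theorems of [10].

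We ask what the best group score is when the degree of mixing is unknown. We allow any score that is monotone, commutes with a common shift, and is unchanged when the whole group is duplicated. Both of Park's rules are of this kind, and each can be accumulated in one running sum. The number of sums that a rule needs will be called its width.

With unlimited width there is no conflict between singletons and mixed groups (Theorem 1). Our main result gives the exact loss at every sublinear width (Theorem 3). For strongly correlated clusters, the loss falls quadratically with the width. For weakly correlated clusters, it stops at a positive constant until the width reaches order $d$ (Theorem 4). That constant is caused by replication invariance, the property used in [10] to characterize count correction (Proposition 5). The lower bounds cover arbitrary features and arbitrary continuous readouts, because Theorem 2 reduces all such rules to finitely many softmax temperatures.

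**Relation to prior work.** The distractors form a two-level generalized random energy model [3, 5]. Its greedy value is the two-level form of the algorithmic threshold of Addario-Berry and Maillard [1]. Their obstruction limits the number of queries, whereas our rules read every score. The dependence of good pooling on sparsity was studied in [2], and scanning tail levels to adapt to unknown sparsity is the idea of higher criticism [6]. We borrow that idea in Theorem 1. The heads in [11] adapt to different signal directions; ours share one direction and differ in temperature.

Width is the latent dimension of a normalized Deep Sets model [14]. Representing all continuous symmetric functions of $m$ numbers requires latent dimension $m$ [13], while the critical width for our retrieval problem is $\log m$. Nagumo [9] showed that shift-equivariant quasi-arithmetic means are exponential or arithmetic. Mu, Pomatto, Strack and Tamuz [8] showed that monotone statistics that are additive over independent sums are mixtures of such means and their limits. Theorem 2 assumes neither structure. Its proof combines a finite-dimensional version of the expected-utility representations in [4, 7] with an estimate in the style of Turán's power-sum method [12]. We prove both ingredients in the form needed.

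## 2. Model and pooling rules

Fix $\alpha_1,\alpha_2>0$ and $0<\rho<1$. Put $\alpha=\alpha_1+\alpha_2$, $v=1-\rho$, $M=\lceil e^{\alpha_1d}\rceil$ and $m=\lceil e^{\alpha_2d}\rceil$. For $1\le a\le M$, distractor cluster $a$ is the list $X_a$ of scores
$$X_{aj}=U_a+V_{aj},\qquad 1\le j\le m,$$
where all $U_a\sim N(0,\rho d)$ and $V_{aj}\sim N(0,vd)$ are independent. Define
$$c_1=\sqrt{2\rho\alpha_1},\qquad c_2=\sqrt{2v\alpha_2},\qquad b_1=c_1/\rho,\qquad b_2=c_2/v.$$
Greedy search takes the cluster with the largest $U_a$ and then its best token, and finds $(c_1+c_2+o(1))d$. The true maximum satisfies, in probability ([3]; [10, Lemma 12]),
$$\frac1d\max_{a,j}X_{aj}\longrightarrow c_{\max}=\begin{cases}c_1+c_2,&\rho\ge\alpha_1/\alpha,\\ \sqrt{2\alpha},&\rho<\alpha_1/\alpha.\end{cases}\tag{1}$$
Set $\Delta=c_{\max}-c_1-c_2$. By Cauchy–Schwarz, $\Delta>0$ exactly when $\rho<\alpha_1/\alpha$.

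**The relevant group.** Fix a signal $s>0$ and a dilution $\theta\in[0,\alpha_2]$. Take one more independent cluster $(U_0+V_{0j})_{j\le m}$ and overwrite $r=\lceil e^{(\alpha_2-\theta)d}\rceil$ of its entries by $sd$. Call the resulting list $X_*$. At $\theta=\alpha_2$ it has one relevant token. At $\theta=0$ it is constant, and the rules below treat it exactly as a singleton.

**Pooling rules.** A *pooling rule* is a real function $T$ of finite lists with three properties.

- **(R)** $T$ depends only on the empirical measure of the list.
- **(M)** Increasing an entry does not decrease $T$.
- **(S)** Adding $c$ to every entry adds $c$ to $T$.

Property (R) combines symmetry with replication invariance. Property (S) preserves the invariance of softmax under a common shift of all scores. We identify a list with its empirical measure $\mu$ and write $\mu\phi=\int\phi\,d\mu$.

A rule has *width at most $h$* if
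$$T(\mu)=f(\mu\Phi)$$
for some map $\Phi:\mathbb R\to\mathbb R^h$ and some continuous function $f$ on the convex hull of $\Phi(\mathbb R)$. No regularity of $\Phi$ is assumed. The basic examples, of width one, are
$$L_\tau(\mu)=\tau^{-1}\log\int e^{\tau x}\,d\mu(x),\qquad L_0(\mu)=\int x\,d\mu(x).$$
The map $\tau\mapsto L_\tau(\mu)$ is continuous and nondecreasing. We call $L_\tau$ a *head*.

At inverse temperature $\beta>0$, the relevant group receives the mass
$$A_*=\frac{e^{\beta T(X_*)}}{e^{\beta T(X_*)}+\sum_{a=1}^Me^{\beta T(X_a)}}.$$
Averaging is $T=L_0$, and count correction is $T=L_\beta$.

A rule may depend on $d,\alpha_1,\alpha_2,\rho$, but not on $(\theta,s)$. It *retrieves* at $(\theta,s)$ if $A_*\to1$ in probability for some sequence $\beta=\beta_d$. Its threshold $s_T(\theta)$ is the infimum of the signals it retrieves. By (M), it also retrieves every larger signal.

## 3. Mixed groups do not force a trade-off

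Define
$$s_{\rm opt}(\theta)=c_1+\sqrt{2v\theta}\quad(0\le\theta<\alpha_2),\qquad s_{\rm opt}(\alpha_2)=c_{\max}.$$
Let $q_p(\mu)=\min\{z:\mu(z,\infty)\le p\}$ be the upper $p$-quantile. Put $\mathcal Y=\{c_2i/d:1\le i\le d\}$ and $p(y)=2d^2e^{-dy^2/(2v)}$. Let $\mathcal G$ consist of the pairs $(p(y),c_1+y)$ with $y\in\mathcal Y$ and $p(y)<1/2$, together with $(1/(4m),c_{\max})$. Define
$$T^{\rm opt}(\mu)=\max_{(p,c)\in\mathcal G}\{q_p(\mu)-cd\}.\tag{2}$$

**Theorem 1 (Optimal threshold).**

1. If $0<\theta\le\alpha_2$ and $s<s_{\rm opt}(\theta)$, then with probability tending to one, $A_*\le1/d$ simultaneously for all pooling rules and all $\beta$.
2. If $0\le\theta\le\alpha_2$ and $s>s_{\rm opt}(\theta)$, then $T^{\rm opt}$ retrieves at every sufficiently large fixed $\beta$.

*Proof idea; complete proof in Appendix B.* Below the threshold, many distractor clusters dominate the relevant group entry by entry after sorting. Above it, the relevant group has a quantile that no distractor reaches. ∎

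Thus $T^{\rm opt}$ keeps the averaging threshold $c_1$ for singletons and is optimal for every mixed group. Averaging itself has infinite threshold for every $\theta>0$, since then $L_0(X_*)=o(d)$. The expression $c_1+\sqrt{2v\theta}$ also occurs, in part of the parameter range, as the threshold of partial count correction [10, Proposition 19].

At $\theta=0$, the value $c_1$ is only a benchmark. Taking the minimum score does better there, because a constant list has no low entries. None of our lower bounds uses $\theta=0$.

We measure a rule by its *loss*
$$R(T)=\sup_{0\le\theta\le\alpha_2}\{s_T(\theta)-s_{\rm opt}(\theta)\}\ge0.$$

## 4. A rule of width $h$ has at most $h$ temperatures

Rules of finite width need not be made from heads. For example, the minimizer of $z\mapsto\int(x-z)^4d\mu(x)$ is a pooling rule of width at most three. The next theorem shows that heads nevertheless control every such rule. It involves no probabilistic model, and its error depends on neither the length nor the range of the lists.

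**Theorem 2 (Comparison with finitely many heads).** For every pooling rule $T$ of width at most $h$, there is a nonempty set $\Sigma(T)\subset\mathbb R$ of at most $h$ points such that, for all lists $\mu,\nu$ and all $t>0$,
$$T(\mu)-T(\nu)\le\max_{\tau\in\Sigma(T)}\{L_{\tau+t}(\mu)-L_{\tau-t}(\nu)\}+\frac{100h}{t}.\tag{3}$$

*Proof idea; complete proof in Appendix C.* Convex duality gives a translation-invariant family of nondecreasing test functions whose integrals control $T$. Modulo constants, they span at most $h$ dimensions, so their increments satisfy a linear recurrence of order at most $h$. The logarithmic moduli of its roots give $\Sigma(T)$. A contour estimate, uniform in the roots, then compares the test functions with exponentials. ∎

In our model the scores have order $d$. If $h=o(d)$, we may send $t\to0$ slowly and keep the last term of (3) at $o(d)$. A rule can then prefer the relevant group to a competitor only if one of its heads does, up to an error $o(d)$.

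## 5. The exact loss at sublinear width

Put $\gamma_h=c_2/(2h(h+1))$ and $\gamma_\infty=0$. For finite $h$, define
$$\tau_j=\frac{b_2\,j^2}{h(h+1)},\qquad B(\tau)=\max\left\{c_1+\frac{v\tau}2,\ c_{\max}-\frac{\alpha_2}\tau\right\},$$
$$T^{(h)}(\mu)=\max_{1\le j\le h}\{L_{\tau_j}(\mu)-B(\tau_j)d\}.\tag{4}$$

**Theorem 3 (Minimax loss).** Let $h_d$ be positive integers with $h_d=o(d)$ and $h_d\to h\in\{1,2,\dots,\infty\}$. Then
$$\inf\{R(T):T\text{ has width at most }h_d\}=\max\{\Delta,\gamma_h\}.\tag{5}$$
For finite $h$, the infimum is attained by $T^{(h)}$.

*Proof idea; complete proof in Appendix D.* Write $y=\sqrt{2v\theta}$ and $u=v\tau$. Against clusters with the largest shared component, the head $L_\tau$ needs excess signal $(u-y)^2/(2u)$. The points $u=2\gamma j^2$, $1\le j\le h$, keep this below $\gamma$ on $[0,2\gamma h(h+1)]$. Conversely, for any $\gamma<\gamma_h$ there are $h+1$ dilutions that require temperatures in disjoint intervals.

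When $\Delta>0$, there are also clusters with a smaller shared component and one exceptional token. For $\theta$ near $\alpha_2$ and $s$ below $c_{\max}$, every head prefers such a cluster to the relevant group. Theorem 2 transfers both obstructions to arbitrary rules. ∎

The lower bound survives adaptive choices. Its proof gives finitely many pairs $(\theta,s)$ such that, with probability tending to one, every rule of the given width fails on one of them at every $\beta$.

**Two examples.** Park's simulations use $(\alpha_1,\alpha_2,\rho)=(0.08,0.12,0.65)$, where $\Delta=0$. Three heads then lose about $0.012$ over all dilutions, while count correction already loses about $0.078$ on singletons.

For $(\alpha_1,\alpha_2,\rho)=(0.45,0.05,0.1)$, we have $c_1=c_2=0.3$ and $c_{\max}=1$. Signal $0.6$ suffices for $T^{\rm opt}$ at every $\theta<\alpha_2$. Every rule of sublinear width needs a signal approaching $1$ as $\theta\uparrow\alpha_2$.

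## 6. What removes the remaining gap?

The first possibility is more width.

**Theorem 4 (Linear width is necessary and sufficient).**

1. For every $0<\varepsilon<\Delta$ there is $\kappa>0$ such that every rule of width at most $\kappa d$ has loss greater than $\varepsilon$.
2. There is $C=C(\alpha_1,\alpha_2,\rho)$ such that, for every $0<\varepsilon<1$, some rule of width at most $Cd/\varepsilon^2$ has loss at most $\varepsilon$.

Hence a target loss above $\Delta$ needs only bounded width, and a positive target loss below $\Delta$ needs width $\Theta(d)$. The second part uses Fourier features to approximate the quantiles in (2). It also shows that the factor $h$ in (3) cannot be replaced by $o(h)$.

The second possibility is to give up replication invariance. For a list $x$ of length $n\ge k$, put
$$L_\tau^{[k]}(x)=\frac1{k\tau}\log\left[\binom nk^{-1}\sum_{|S|=k}\exp\Big(\tau\sum_{j\in S}x_j\Big)\right].$$
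This statistic is symmetric and satisfies (M) and (S). By Newton's identities, it is a function of $n$ and the averages of $e^{\tau x},\dots,e^{k\tau x}$. For $k\ge2$ it violates (R), because it distinguishes one high score from $k$ copies of that score in a proportionally larger group.

**Proposition 5 (The price of replication invariance).** Fix integers $h\ge1$ and $k\ge b_1/b_2$. The group score
$$\widetilde T=\max_{1\le j\le h}\{L^{[k]}_{\tau_j}-(c_1+v\tau_j/2)d\}$$
uses $kh$ running averages and satisfies $s_{\widetilde T}(\theta)\le s_{\rm opt}(\theta)+\gamma_h$ for all $0\le\theta<\alpha_2$.

The lower bound $\Delta$ is proved using only dilutions $0<\theta<\alpha_2$, so it fails once (R) is dropped. Both results of this section are proved in Appendix E.

## 7. Interpretation and limitations

**From groups to tokens.** Suppose that $s>s_{\rm opt}(\theta)+R(T^{(h)})$. The proof of Theorem 3 shows that, when $s$ also exceeds $c_1+\sqrt{2v\theta}+\max\{\Delta,\gamma_h\}$, the winning head has $L_{\tau_j}(X_*)\ge B(\tau_j)d$ with high probability. The irrelevant members alone contribute only $v\tau_jd/2+o(d)$. The softmax of that head within the group therefore concentrates on the relevant tokens, so their values are not diluted.

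**What the theorems assume.** The partition and the model parameters are supplied, and all relevant tokens have the same score. The width bounds concern averages accumulated with fixed features, and do not cover procedures that choose new features after a first pass. Property (S) is essential: a procedure that knows the absolute signal level can count the scores above it with one sum. We determine the order of the critical width in Theorem 4, but not its constant. No claim is made about trained attention heads.

## Appendix A. Gaussian estimates

"With high probability" means with probability tending to one, and $o(\cdot)$ terms involving scores are understood in probability. We use two observations about $A_*$.

- If $T(X_*)-\max_aT(X_a)\ge\eta d$ with $\eta>0$, then $A_*\to1$ for every fixed $\beta>\alpha_1/\eta$.
- If at least $d$ clusters have $T(X_a)\ge T(X_*)$, then $A_*\le1/d$ for every $\beta$.

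Define odd functions $\chi$ and $\ell$ by their values at nonnegative arguments:
$$\chi(\xi)=\sqrt{2v\min(\xi,\alpha_2)},\qquad \ell(\tau)=\begin{cases}v\tau/2,&\tau\le b_2,\\ c_2-\alpha_2/\tau,&\tau\ge b_2.\end{cases}$$
For $\theta,s>0$, put $\ell_{\theta,s}(\tau)=\max\{\ell(\tau),s-\theta/\tau\}$ when $\tau>0$, and $\ell_{\theta,s}(\tau)=\ell(\tau)$ otherwise. All these functions are bounded, nondecreasing and uniformly continuous, and $\ell_{\alpha_2,c_2}=\ell$.

Write $x_{(i)}$ for the $i$th largest entry of a list, and $\xi_{n,i}=d^{-1}\log\frac{n+1-i}{i}$.

**Lemma 6 (One group).** If $Z$ consists of $n$ independent $N(0,vd)$ variables and $n/m\to1$, then
$$\max_i|Z_{(i)}/d-\chi(\xi_{n,i})|=o(1),\qquad \sup_\tau|L_\tau(Z)/d-\ell(\tau)|=o(1).$$
For $\theta>0$, also $\sup_\tau|L_\tau(X_*)/d-\ell_{\theta,s}(\tau)|=o(1)$.

*Proof.* For fixed $0<y<c_2$, the number of entries above $yd$ is binomial with exponentially growing mean. By Chebyshev's inequality it equals $\exp\{d(\alpha_2-y^2/(2v))+o(d)\}$. For $y>c_2$ it is zero with high probability. The lower tail is symmetric. Applying these facts on an arbitrarily fine finite grid proves the first claim.

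Summing over the same grid gives, for fixed $\tau\ne0$,
$$\tau L_\tau(Z)/d\longrightarrow\max_{|y|\le c_2}\{\tau y-y^2/(2v)\}=\tau\ell(\tau).$$
The function $L_\tau(Z)$ is nondecreasing in $\tau$ and lies between the minimum and maximum of $Z$, which are $\mp c_2d+o(d)$. Since $\ell$ is continuous with limits $\mp c_2$, the convergence is uniform.

For $X_*$, we have $U_0=o(d)$, and the relevant entries add $(r/m)e^{\tau sd}$ to the exponential average. This gives pointwise convergence to $\ell_{\theta,s}$ for $\tau\ne0$. Uniformity follows as before. ∎

Call $(x,w)$ *admissible* if
$$x>0,\qquad w\ge c_2,\qquad \frac{x^2}{2\rho}+\frac{w^2}{2v}<\alpha.$$
The pair $(x,c_2)$ is admissible for every $0<x<c_1$. Moreover, $x+w$ can be arbitrarily close to $c_{\max}$. When $\rho<\alpha_1/\alpha$, take $w=v\sqrt{2\alpha}$ and $x$ slightly below $\rho\sqrt{2\alpha}$.

**Lemma 7 (Strong competitors).** Let $(x,w)$ be admissible and $\varepsilon>0$. With high probability, at least $d$ clusters satisfy $X_{a(1)}\ge(x+w)d$ and, for all $i$ and $\tau$,
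$$X_{a(i)}\ge(x+\chi(\xi_{m,i})-\varepsilon)d,\qquad L_\tau(X_a)\ge(x+\ell_{\alpha_2,w}(\tau)-\varepsilon)d.$$

*Proof.* Let $E_1$ be the event that $V_{a(i)}\ge(\chi(\xi_{m,i})-\varepsilon)d$ for all $i$ and $L_\tau(V_a)\ge(\ell(\tau)-\varepsilon)d$ for all $\tau$. Lemma 6 gives $\mathbb P(E_1)\to1$. The event $E_2=\{V_{a(1)}\ge wd\}$ has probability $\exp\{d(\alpha_2-w^2/(2v))+o(d)\}$.

Both events are increasing in the independent variables $V_{aj}$. By Harris's inequality, $\mathbb P(E_1\cap E_2)\ge\mathbb P(E_1)\mathbb P(E_2)$. The number of clusters satisfying $E_1$, $E_2$ and $U_a\ge xd$ is therefore binomial with mean at least
$$\exp\{d(\alpha-x^2/(2\rho)-w^2/(2v))+o(d)\},$$
and exceeds $d$ with high probability.

Finally, $\ell_{\alpha_2,w}(\tau)>\ell(\tau)$ requires $\tau>\alpha_2/w$. For such $\tau$, use $L_\tau(X_a)\ge X_{a(1)}-\tau^{-1}\log m$. ∎

**Lemma 8 (All competitors).** With high probability,
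$$m^{-1}\#\{j:V_{aj}>yd\}\le d^2e^{-dy^2/(2v)}\qquad(1\le a\le M,\ y\in\mathcal Y).\tag{6}$$
Consequently, for fixed $\tau>0$ and with minima taken entrywise,
$$\max_aL_\tau(\min(V_a,c_2d))\le v\tau d/2+o(d),\qquad \max_aL_\tau(X_a)\le B(\tau)d+o(d).\tag{7}$$

*Proof.* The count in (6) is binomial with mean at most $N=me^{-dy^2/(2v)}$, and $N\ge1$. It exceeds $d^2N$ with probability at most $e^{(e-1)N-d^2N}\le e^{2-d^2}$. A union bound over $Md$ pairs proves (6).

The points $yd$, $y\in\mathcal Y$, have spacing $c_2$. Hence
$$\frac1m\sum_je^{\tau\min(V_{aj},c_2d)}\le e^{\tau c_2}\Big(1+d^2\sum_{y\in\mathcal Y}e^{d(\tau y-y^2/(2v))}\Big)\le e^{v\tau^2d/2+o(d)}.$$
This is the first bound in (7). For the second, use $\max_aU_a=c_1d+o(d)$ on tokens with $V_{aj}\le c_2d$. The other tokens form a fraction at most $d^2e^{-\alpha_2d}$ of each cluster, and their scores are bounded by (1). ∎

## Appendix B. The optimal threshold: complete proof

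*Proof of Theorem 1(1).* Put $y=\sqrt{2v\theta}$, and let $Z$ consist of the $m-r$ variables $V_{0j}$ that were not overwritten.

For $i\ge2r$,
$$X_{*(i)}\le U_0+Z_{(i-r)},\qquad \xi_{m-r,i-r}\le\xi_{m,i}+d^{-1}\log2.$$
For $i<2r$,
$$X_{*(i)}\le\max\{sd,U_0+Z_{(i)}\},\qquad \xi_{m-r,i}\le\xi_{m,i},\qquad \chi(\xi_{m,i})\ge y-o(1).$$
Lemma 6 therefore gives, uniformly in $i$,
$$X_{*(i)}/d\le\chi(\xi_{m,i})+(s-y)_+\mathbf 1\{i<2r\}+o(1).$$

If $\theta<\alpha_2$, apply Lemma 7 with $(s-y)_+<x<c_1$ and $w=c_2$. If $\theta=\alpha_2$, then $r=1$; apply it with $x+w>s$, using its bound on $X_{a(1)}$ for $i=1$. In either case, for small $\varepsilon$, at least $d$ clusters satisfy $X_{a(i)}\ge X_{*(i)}$ for every $i$. By (R) and (M), every pooling rule ranks these clusters at least as high as $X_*$. ∎

*Proof of Theorem 1(2).* We prove a statement that will also serve in Appendix E. Let $\varepsilon\ge0$, and suppose that with high probability the statistics $Q_p$ satisfy
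$$q_{2p}\le Q_p\le q_{p/2}+\varepsilon d\tag{8}$$
on all $M+1$ groups, for every $p$ occurring in $\mathcal G$. We claim that $T=\max_{(p,c)\in\mathcal G}(Q_p-cd)$ retrieves whenever $s>s_{\rm opt}(\theta)+\varepsilon$. The theorem is the case $Q_p=q_p$, $\varepsilon=0$.

By (6), $q_{p(y)/2}(X_a)\le U_a+yd$. Together with (1) for the last pair of $\mathcal G$, this gives $\max_aT(X_a)\le\varepsilon d+o(d)$.

If $\theta<\alpha_2$, fix $y'\in(\sqrt{2v\theta},c_2)$ and let $y$ be the first point of $\mathcal Y$ above $y'$. For large $d$ we have $2p(y)<r/m$, so $q_{2p(y)}(X_*)\ge sd$. Hence $T(X_*)\ge(s-c_1-y')d-o(d)$. If $\theta=\alpha_2$, the last pair gives $T(X_*)\ge(s-c_{\max})d$. Choosing $y'$ close to $\sqrt{2v\theta}$ leaves a positive margin of order $d$. ∎

## Appendix C. Comparison with finitely many heads: complete proofs

Let $\mathcal P$ be the set of finitely supported probability measures on $\mathbb R$, and $\mathcal P(F)$ those supported on a finite set $F$. The formula $T(\mu)=f(\mu\Phi)$ extends $T$ to $\mathcal P$, continuously on each $\mathcal P(F)$. By approximation with rational weights, the extension satisfies (S) and does not decrease when mass moves to the right.

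### C.1. Test functions

**Lemma 9.** There is a translation-invariant set $K$ of nondecreasing functions, contained in the span of $1,\Phi_1,\dots,\Phi_h$, with the following property. If $\mu\phi\le\nu\phi$ for all $\phi\in K$, then $T(\mu)\le T(\nu)$.

*Proof.* Let $\mathcal M$ be the space of finitely supported signed measures of total mass zero. Let $\mathcal C$ consist of those $\eta\in\mathcal M$ for which
$$T(\mu+c\eta)\ge T(\mu)\quad\text{whenever }c\ge0\text{ and }\mu,\mu+c\eta\in\mathcal P.$$
This set is invariant under translations and positive scaling. It contains $\delta_z-\delta_y$ for $z>y$, and every $\eta\in\mathcal M$ with $\eta\Phi=0$.

*Closure under addition.* Let $\eta_1,\eta_2\in\mathcal C$, and suppose that $\mu$ and $\nu=\mu+c(\eta_1+\eta_2)$ lie in $\mathcal P$. Let $\pi$ be uniform on a finite set $F$ containing all supports involved. Put $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\pi$, and define $\nu_\varepsilon$ likewise.

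The segment from $\mu_\varepsilon$ to $\nu_\varepsilon$ lies in the relative interior of $\mathcal P(F)$. We can therefore pass from one endpoint to the other by small alternating steps along $\eta_1$ and $\eta_2$ without leaving $\mathcal P(F)$. This gives $T(\mu_\varepsilon)\le T(\nu_\varepsilon)$, and we let $\varepsilon\downarrow0$.

Thus $\mathcal C$ is a convex cone, and membership of $\eta$ depends only on $\eta\Phi$.

*Closedness of $\mathcal C\Phi\subset\mathbb R^h$.* Choose a linear right inverse $\sigma:\mathcal M\Phi\to\mathcal M$ of $\eta\mapsto\eta\Phi$. All its values are supported on one finite set. Suppose $w_n\in\mathcal C\Phi$ and $w_n\to w$. Then $\sigma w_n\in\mathcal C$ and $\sigma w_n\to\sigma w$.

If $\mu,\mu+c\sigma w\in\mathcal P$, take $F$ large enough and form $\mu_\varepsilon$ as above. For large $n$, the measure $\mu_\varepsilon+(1-\varepsilon)c\sigma w_n$ lies in $\mathcal P(F)$, and its $T$-value is at least $T(\mu_\varepsilon)$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ shows that $\sigma w\in\mathcal C$.

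*Duality.* Let $K$ be the set of all functions $\phi$ with $\eta\phi\ge0$ for every $\eta\in\mathcal C$. It is translation invariant and its members are nondecreasing. Each member annihilates every $\eta\in\mathcal M$ with $\eta\Phi=0$, so it lies in the stated span.

If $\nu-\mu\notin\mathcal C$, separating $(\nu-\mu)\Phi$ from the closed convex cone $\mathcal C\Phi$ produces $\phi\in K$ with $\nu\phi<\mu\phi$. Otherwise $T(\mu)\le T(\nu)$. ∎

Let $E$ be the span of $K$ modulo constants. Its dimension $p$ is at most $h$, and is positive because $T$ is not constant. Translation by $\delta$ acts on $E$ as an invertible linear map $S_\delta$. Define
$$\Sigma(T)=\{\log|z|:z\text{ is an eigenvalue of }S_1\}.$$
For rational $\delta=i/j>0$ we have $S_\delta^j=S_1^i$. Hence the eigenvalues of $S_\delta$ have logarithmic moduli in $\delta\Sigma(T)$. By Cayley–Hamilton, for each $\phi\in K$ the nonnegative sequence
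$$u_n=\phi((n+1)\delta)-\phi(n\delta),\qquad n\in\mathbb Z,\tag{9}$$
satisfies the linear recurrence given by the characteristic polynomial of $S_\delta$.

### C.2. A uniform estimate for recurrences

**Lemma 10.** Let $P(z)=\sum_iP_iz^i=\prod_{i=1}^p(z-z_i)$, with $1\le p\le h$ and all $z_i\ne0$. Suppose that $\sum_iP_iu_{n+i}=0$ for all $n\in\mathbb Z$. For each $n$ there is $\lambda\in\{\log|z_1|,\dots,\log|z_p|\}$ such that, for every block $I$ of $h$ consecutive integers,
$$|u_n|\le e^{6h}\max_{j\in I}|u_j|\,e^{\lambda(n-j)+2|n-j|}.\tag{10}$$

*Proof.* We may assume $n=0$ and $u_0\ne0$. For $k\in\mathbb Z$, the recurrence shows that $\sum_{j\ge k}u_jz^{-j-1}$ agrees, for large $|z|$, with the rational function
$$g_k(z)=\frac1{P(z)}\sum_{j=k}^{k+p-1}u_jz^{-j-1}\sum_{i>j-k}P_iz^i.$$
For $\omega$ different from every $\log|z_i|$, let $J_k(\omega)$ be the integral of $g_k(z)\,dz/(2\pi\mathrm i)$ over $|z|=e^\omega$. Since $g_k-g_{k+1}=u_kz^{-k-1}$,
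$$J_k=J_0\quad(k\le0),\qquad J_k=J_0-u_0\quad(k\ge1).$$
The function $Pg_0$ is a polynomial. Thus $J_0(\omega)$ changes only at the points $\log|z_i|$. It equals $0$ below all of them and $u_0$ above all of them.

Using $\sum_i|P_i|e^{i\omega}\le\prod_i(e^\omega+|z_i|)$, we get
$$|J_k(\omega)|\le\Gamma(\omega)\sum_{j=k}^{k+p-1}|u_j|e^{-\omega j},\qquad \Gamma(\omega)=\prod_{i=1}^p\coth\frac{\big|\omega-\log|z_i|\big|}2.\tag{11}$$
Now $\int_{\mathbb R}\log\coth(|x|/2)\,dx=\pi^2/2<5$, and the integrand is positive. Every interval $[l,l+1]$, $l\in\mathbb Z$, therefore contains a point $\omega_l$ with $\Gamma(\omega_l)\le e^{5p}$.

Take the first $l$ with $|J_0(\omega_l)|\ge|u_0|/2$. Then $|J_0(\omega_{l-1})-u_0|>|u_0|/2$. Since $J_0$ changes between the two points, some $\lambda=\log|z_i|$ lies between them, within distance $2$ of both.

Let $k=\min I$. Apply (11) at $\omega_l$ if $k\le0$, and at $\omega_{l-1}$ if $k\ge1$. This gives (10) with the constant $2pe^{5p}\le e^{6h}$. ∎

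### C.3. Proof of Theorem 2

By continuity we may take $t$ rational. Put $\delta=11/t$, and let $c$ be the right-hand side of (3). Let $\mu'$ be the image of $\mu$ under $x\mapsto\lceil x/\delta\rceil$, and $\nu'$ the image of $\nu$ under $x\mapsto\lfloor(x+c)/\delta\rfloor$. For every $\lambda\in\delta\Sigma(T)$,
$$L_{\lambda-11}(\nu')-L_{\lambda+11}(\mu')\ge\frac{100h}{11}-2\ge7h.\tag{12}$$
Put $D_n=\nu'(n,\infty)-\mu'(n,\infty)$, and write $D_n^\pm$ for its positive and negative parts. Only finitely many $D_n$ are nonzero.

It suffices to show that $\sum_nu_nD_n\ge0$ for each $\phi\in K$, with $u_n$ as in (9). Indeed, this sum equals $\int\phi(\delta x)\,d(\nu'-\mu')$. Since $\phi$ is nondecreasing, we then have $\mu\phi\le\int\phi(x+c)\,d\nu$, and Lemma 9 and (S) give (3).

We claim that for each $\lambda\in\delta\Sigma(T)$ there is a block $I$ of $h$ consecutive integers on which $D_j>0$ and
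$$\sum_nD_n^-\max_{j\in I}\frac{e^{\lambda(n-j)+2|n-j|}}{D_j}\le\frac{e^{-6h}}h.\tag{13}$$
Assume this for the moment. The indices $n$ to which Lemma 10 assigns a given $\lambda$ contribute at most $h^{-1}\max_ju_jD_j^+$ to $\sum_nu_nD_n^-$. There are at most $h$ values of $\lambda$, so $\sum_nu_nD_n^-\le\sum_nu_nD_n^+$, as required.

We prove (13) in three cases, using $\sum_{n\in\mathbb Z}e^{-|n-x|}\le4$ for every real $x$.

*Case $|\lambda|\le4$.* Put $A=L_7(\mu')$ and $A'=L_{-7}(\nu')$. By (12), $A'\ge A+7h$. Markov's inequality gives
$$\mu'(n,\infty)\le e^{-7(n-A)},\qquad \nu'(-\infty,n]\le e^{-7(A'-n)}.$$
Each of these two probabilities bounds $D_n^-$, and $D_n$ is one minus their sum. With $x_0=(A+A')/2$, it follows that
$$D_n^-\le e^{-7(3.5h+|n-x_0|)}.$$
Choose $I$ within distance $h$ of $x_0$. Then $D_j\ge1/2$ on $I$, and $\lambda(n-j)+2|n-j|\le6|n-x_0|+6h$. The left side of (13) is at most $8e^{-18.5h}$, which suffices.

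*Case $\lambda>4$.* Put $A=L_{\lambda+3}(\mu')$ and $A'=L_{\lambda-3}(\nu')$, so again $A'\ge A+7h$. In the identity
$$1=\sum_n\nu'\{n\}e^{(\lambda-3)(n-A')},$$
the terms with $n<A'-1$ contribute less than $1/2$. Also $\sum_{n\ge A'-1}e^{-(n-A')}<5$. Hence some integer $n_0\ge A'-1$ satisfies
$$\pi_0:=\nu'\{n_0\}\ge\tfrac1{10}e^{-(\lambda-2)(n_0-A')}.$$
Take $I=\{n_0-h,\dots,n_0-1\}$. For $j\in I$ we have $j-A\ge n_0-A'+6h>0$, and therefore
$$e^{-(\lambda-2)(j-A)}\le10\pi_0e^{-12h}.$$
Markov's inequality gives $\mu'(n,\infty)\le\min\{1,e^{-(\lambda+3)(n-A)}\}$. In particular $\mu'(j,\infty)\le\pi_0/2$, so $D_j\ge\pi_0/2$ on $I$.

Using $|n-j|\le|n-A|+(j-A)$ and $D_n^-\le\mu'(n,\infty)$, we obtain
$$D_n^-e^{\lambda(n-j)+2|n-j|}\le e^{-|n-A|}e^{-(\lambda-2)(j-A)}\le10\pi_0e^{-12h}e^{-|n-A|}.$$
The left side of (13) is at most $80e^{-12h}\le e^{-6h}/h$.

*Case $\lambda<-4$.* Replace $\mu'$ by the reflection of $\nu'$, replace $\nu'$ by the reflection of $\mu'$, and replace $\lambda$ by $-\lambda$. This preserves (12) and sends $D_n$ to $D_{-n-1}$. The preceding case then gives (13). ∎

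## Appendix D. The minimax loss: complete proofs

### D.1. The upper bound

By (7), $\max_aT^{(h)}(X_a)\le o(d)$. On the other hand,
$$L_\tau(X_*)\ge sd+\tau^{-1}\log(r/m)=(s-\theta/\tau)d-O(1).$$
So $T^{(h)}$ retrieves if $s>B(\tau_j)+\theta/\tau_j$ for some $j$.

Put $y=\sqrt{2v\theta}\in[0,c_2]$. The intervals $[2\gamma_hj(j-1),2\gamma_hj(j+1)]$, $1\le j\le h$, cover $[0,c_2]$. Choose one containing $y$. Its midpoint is $u=2\gamma_hj^2=v\tau_j$, and
$$B(\tau_j)+\frac\theta{\tau_j}-c_1-y=\max\left\{\frac{(u-y)^2}{2u},\ \Delta+(c_2-y)\Big(1-\frac{c_2+y}{2u}\Big)\right\}.\tag{14}$$
The first entry is at most $\gamma_h$, because $|u-y|\le2\gamma_hj$. The sum $2u$ of the interval's endpoints is at most $y+c_2$, so the second entry is at most $\Delta$.

Thus $R(T^{(h)})\le\max\{\Delta,\gamma_h\}$. If $h_d\to\infty$, every fixed $T^{(h)}$ is eventually allowed, so the infimum in (5) is at most $\Delta$.

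### D.2. The lower bounds

**Lemma 11 (A necessary temperature).** Fix $0<\theta\le\alpha_2$, $s>0$, an admissible pair $(x,w)$ and $0<\varepsilon<x$. Put
$$W=\{\tau>0:s-\theta/\tau>x+\ell_{\alpha_2,w}(\tau)-\varepsilon\}.$$
There is $\kappa>0$ such that, with high probability, every rule of width at most $\kappa d$ with $\Sigma(T)\cap W=\varnothing$ has $A_*\le1/d$ for all $\beta$.

*Proof.* Since $\varepsilon<x$ and $\ell\le\ell_{\alpha_2,w}$, every real $\tau\notin W$ satisfies
$$\ell_{\theta,s}(\tau)\le x+\ell_{\alpha_2,w}(\tau)-\varepsilon.$$
By uniform continuity, choose $t>0$ so that each of these two functions changes by at most $\varepsilon/8$ over distance $t$. Lemmas 6 and 7 then give, with high probability, at least $d$ clusters with
$$L_{\tau+t}(X_*)-L_{\tau-t}(X_a)\le-\varepsilon d/2\qquad\text{for all }\tau\notin W.$$
Take $\kappa=\varepsilon t/200$. Theorem 2 gives $T(X_*)\le T(X_a)$ for each of these clusters. ∎

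*The bound $\Delta$.* Let $(x,w)$ be admissible and $0<\theta<\alpha_2$. For $\tau>0$,
$$\ell_{\alpha_2,w}(\tau)\ge\max\{0,w-\alpha_2/\tau\}\ge\frac{\theta}{\alpha_2}w-\frac\theta\tau.$$
If $s<x+w\theta/\alpha_2$, the set $W$ is therefore empty for small $\varepsilon$. By Lemma 11, no rule of width at most $\kappa d$ retrieves at $(\theta,s)$.

Taking $x+w$ close to $c_{\max}$ and $\theta$ close to $\alpha_2$, we can make $s-s_{\rm opt}(\theta)$ arbitrarily close to $\Delta$. This proves Theorem 4(1), and shows that every rule of width $o(d)$ has loss at least $\Delta$.

*The bound $\gamma_h$.* Let $h$ be finite. Fix $0<\gamma<\gamma_h$ and $0<\varepsilon<\min\{\gamma/4,c_1/2\}$. Put $y_0=\varepsilon$ and $y_j=2\gamma j(j+1)$ for $1\le j\le h$. For $0\le j\le h$, define
$$\theta_j=y_j^2/(2v)\in(0,\alpha_2),\qquad s_j=c_1+y_j+\gamma-3\varepsilon.$$
Apply Lemma 11 to $(\theta_j,s_j)$ with $(x,w)=(c_1-\varepsilon,c_2)$. The resulting set is
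$$W_j=\{\tau>0:e_j(\tau)<\gamma-\varepsilon\},\qquad e_j(\tau)=\ell(\tau)+\theta_j/\tau-y_j.$$
The function $e_j$ decreases up to $y_j/v$ and increases afterwards. For $u=v\tau\le c_2$, it equals $(u-y_j)^2/(2u)$.

Let $t_j=2\gamma j^2/v<b_2$ for $1\le j\le h$, with $t_0=0$ and $t_{h+1}=\infty$. Then $t_j<y_j/v<t_{j+1}$, and direct substitution gives
$$e_j(t_j)=\gamma\ \ (1\le j\le h),\qquad e_j(t_{j+1})=\gamma\ \ (1\le j<h),\qquad e_0(t_1)>\gamma-\varepsilon.$$
Hence $W_j\subset(t_j,t_{j+1})$, and the $h+1$ sets $W_j$ are disjoint.

For each $d$, the set $\Sigma(T)$ of a rule of width at most $h$ misses one of them. Some index $j$ is missed for infinitely many $d$, so the rule does not retrieve at $(\theta_j,s_j)$. Therefore $R(T)\ge\gamma-3\varepsilon$. Letting $\varepsilon\downarrow0$ and $\gamma\uparrow\gamma_h$ completes the proof of Theorem 3. ∎

## Appendix E. Removing the gap: complete proofs

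*Proof of Theorem 4(2).* It suffices to consider $s\le c_{\max}+1$. Put $\Lambda=4(c_{\max}+1)d$. By (1) and symmetry, with high probability every group has range at most $\Lambda/2$. Define
$$\psi(x)=\frac{\int_{-\Lambda/2}^x\cos^{2n}(\pi z/\Lambda)\,dz}{\int_{-\Lambda/2}^{\Lambda/2}\cos^{2n}(\pi z/\Lambda)\,dz}.$$
This is a strictly increasing bijection of $\mathbb R$ that takes the values $0,1/2,1$ at $-\Lambda/2,0,\Lambda/2$.

The denominator is $\Lambda4^{-n}\binom{2n}n\ge\Lambda/(2n+1)$. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$,
$$\psi(-\varepsilon d)\le(n+1)\exp\{-n\pi^2\varepsilon^2d^2/\Lambda^2\}.$$
Take $n=\lceil C'd/\varepsilon^2\rceil$ with $C'=C'(\alpha_1,\alpha_2,\rho)$ large. For large $d$, the right side is at most $1/(8m)$, and hence at most $p/2$ for every $p$ in $\mathcal G$.

Let $Q_p(\mu)$ be the unique solution $q$ of $\int\psi(x-q)\,d\mu(x)=p$. It satisfies (R), (M) and (S). Each translate of $\psi$ is a linear combination, with coefficients continuous in $q$, of $1$ and the $2n+1$ features
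$$x,\qquad \cos(2\pi lx/\Lambda),\qquad \sin(2\pi lx/\Lambda)\qquad(1\le l\le n).$$
Strict monotonicity in $q$ makes the root a continuous function of the feature averages. The features do not depend on $p$, so $\max_{(p,c)\in\mathcal G}(Q_p-cd)$ has width at most $2n+1$.

Consider a list of range at most $\Lambda/2$. At $q=q_{p/2}+\varepsilon d$, the integral is at most $p/2+\psi(-\varepsilon d)\le p$. At $q=q_{2p}$, the integrand is nonnegative, and is at least $1/2$ on a set of mass at least $2p$. The integral is then at least $p$. This proves (8), and Appendix B shows that the loss is at most $\varepsilon$. ∎

*Proof of Proposition 5.* Put
$$Y_a=U_a+\frac1k\sum_{j=1}^m(V_{aj}-c_2d)_+.$$
Because $b_1/k\le b_2$,
$$\mathbb E\,e^{(b_1/k)(V_{aj}-c_2d)_+}\le1+\mathbb E\,e^{b_2(V_{aj}-c_2d)}=1+e^{-\alpha_2d}.$$
Independence and $m\le2e^{\alpha_2d}$ give $\mathbb E e^{b_1Y_a}\le e^{\alpha_1d+2}$. Since $b_1c_1=2\alpha_1$, Markov's inequality and a union bound give $\max_aY_a\le c_1d+o(d)$.

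For every set $S$ of size $k$,
$$\frac1k\sum_{j\in S}X_{aj}\le Y_a+\frac1k\sum_{j\in S}\min(V_{aj},c_2d).$$
Maclaurin's inequality states that $L^{[k]}_\tau\le L_\tau$ for $\tau>0$. Combining these facts with the first bound in (7), we get
$$\max_aL_\tau^{[k]}(X_a)\le(c_1+v\tau/2)d+o(d).$$
Hence $\max_a\widetilde T(X_a)\le o(d)$.

If $\theta<\alpha_2$, then $r\to\infty$. Keeping only the subsets of relevant tokens gives
$$L_\tau^{[k]}(X_*)\ge sd+\frac1{k\tau}\log\frac{\binom rk}{\binom mk}=(s-\theta/\tau)d-o(d).$$
Thus $\widetilde T$ retrieves when $s>c_1+v\tau_j/2+\theta/\tau_j$ for some $j$. For the index chosen in Appendix D.1, this quantity exceeds $s_{\rm opt}(\theta)$ by the first entry of the maximum in (14), which is at most $\gamma_h$. ∎
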